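# LIMITS OF FINITE-POINT CRITERIA FOR LIPSCHITZIAN STABILITY OF GENERALIZED EQUATIONS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Mordukhovich's adjoint equation characterizes the pseudo-Lipschitzian property of solution maps to linear generalized equations. We ask whether this property can instead be read from the cone of limits of rescaled $k$-point subsets of the graph, with $k$ fixed. For Lipschitzian maps of the plane into itself we prove a criterion with four points, and we show that no three-point criterion inherited by subcones exists. In dimension three and higher no criterion of any order exists. For each $k$ we construct two linear generalized equations with the same matrix and with convex gradients as fields, one stable and one unstable, whose $k$-point cones coincide. The same holds for linear variational inequalities over convex sets in dimension four and higher. For Lipschitzian maps on $\mathbb R^n$, $n\ge2$, with condition number $\kappa$, the number of points needed to transfer stability through an inclusion of these cones is $O(\kappa^{n-1})$, and real-valued functions attain this order.

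## 1. INTRODUCTION

We consider the linear *generalized equation* and its *solution map*

$$(1.1)\qquad 0\in Ax+p+Q(x),\qquad \Gamma(p):=\{x\in\mathbb R^n:\ 0\in Ax+p+Q(x)\},$$

where $A\in\mathbb R^{m\times n}$ and $Q:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph containing $(0,0)$. Mordukhovich [10, Theorem 4.1] proved that $\Gamma$ is pseudo-Lipschitzian around $(0,0)$ exactly when the *adjoint generalized equation*

$$(1.2)\qquad 0\in A^*y^*+D^*Q(0,0)(y^*)$$

has no nonzero solution. His results on smooth nonlinear equations are obtained from this one by linearization.

The coderivative $D^*Q$ is not the dual of any tangential derivative. It can be expressed through difference quotients, but the formula uses the quotients in *all* directions at a nearby point before that point tends to the reference point [10, Remark 2.4]. Local Lipschitzian invertibility has a much simpler description. By a theorem of Kummer [8], discussed in [10, Remark 4.12], it is decided by the limits of secants through *two* points of the graph. This paper determines how far criterion (1.2) can be simplified in the same direction.

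For a closed set $\Lambda$, a point $\bar s\in\Lambda$, and $k\ge2$, define the *$k$-point secant cone*

$$(1.3)\qquad T_k(\bar s|\Lambda):=\limsup_{\substack{s_1,\dots,s_k(\in\Lambda)\to\bar s\\ \lambda\downarrow0}}\Big\{\Big(0,\frac{s_2-s_1}{\lambda},\dots,\frac{s_k-s_1}{\lambda}\Big)\Big\}.$$

For $k=2$ this is the paratingent cone used by Kummer. If $f:\mathbb R^n\to\mathbb R^m$ is Lipschitz continuous around $0$ and $f(0)=0$, we write $T_kf$ for the cone (1.3) of its graph at the origin. We call $f$ *stable* if $f^{-1}$ is pseudo-Lipschitzian around $(0,0)$.

We say that *$k$ points suffice* in dimensions $(n,m)$ if, for all such maps $f$ and $g$,

$$(1.4)\qquad [\,f\text{ is stable and }T_kg\subset T_kf\,]\ \Longrightarrow\ g\text{ is stable}.$$

Equivalently, stability is characterized by a property of $T_kf$ that is inherited by subcones. Kummer's condition is inherited in this way, as is any condition forbidding certain configurations.

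Two points are enough for classes of square problems in which the pseudo-Lipschitzian property implies strong regularity. These include monotone problems [10, §7], variational inequalities over polyhedra (Dontchev and Rockafellar [3]), and variational inequalities over $C^2$-cone reducible sets (Ma and Sun [9]). The implication fails in general; see the examples in Klatte and Kummer [7] and the convex set in $\mathbb R^3$ constructed in [9]. The general primal characterizations of Dontchev, Quincampoix, and Zlateva [2] and of Ivanov and Zlateva [6] examine the graph around every point near the reference point. The pointwise conditions of Gfrerer and Outrata [5] use limits of entire tangent subspaces. We know of no earlier result on (1.4) for $k>2$. The question is analogous to the finiteness principle in Whitney's extension problem [4].

We prove that, for $1\le m\le n$, the least number of points that suffices is

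$$(1.5)\qquad \begin{cases}2&\text{if } n=m=1,\\ 4&\text{if } n=m=2,\\ \infty&\text{in all other cases.}\end{cases}$$

The main result, Theorem 4.1, is stronger than the corresponding entry of (1.5). For $n=m\ge3$ and each $k$, it gives a stable and an unstable equation (1.1) with the same symmetric matrix and *equal* $k$-point cones. Both fields are gradients of convex functions. Hence no property of these cones at all can replace (1.2).

Section 2 collects the preliminary facts. Section 3 treats the plane. Section 4 contains the main construction and its version for variational inequalities. In §5 we bound the number of points in terms of the condition number, show that the order of this bound is sharp, and complete the proof of (1.5).

We follow the notation of [10], except that $|\cdot|$ is the Euclidean norm. The closed ball is $B(x,r)$, and $\mathbb R^2$ is identified with $\mathbb C$ when convenient.

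## 2. SECANT CONES AND BLOW-UPS

Throughout, maps $f,g$ are Lipschitz continuous around $0$ and vanish there. We call $f$ *$c$-open* on a set $U$ if

$$B(f(x),cr)\subset f(B(x,r))\quad\text{whenever }B(x,r)\subset U .$$

Stability is equivalent to $c$-openness on a neighborhood of $0$ for some $c>0$; see [10, Remark 3.10]. By [10, Proposition 2.8 and Corollary 3.8], it is also equivalent to

$$(2.1)\qquad 0\notin\partial^-\langle y^*,f\rangle(0)\quad\text{for all }y^*\ne0,$$

where $\partial^-$ is the set of limits of Fréchet subgradients at nearby points.

A *blow-up* of $f$ is a locally uniform limit $F:\mathbb R^n\to\mathbb R^m$ of maps

$$F_j(v)=\frac{f(x_j+\lambda_jv)-f(x_j)}{\lambda_j},\qquad x_j\to0,\quad\lambda_j\downarrow0.$$

Every such sequence has a convergent subsequence by the Arzelà–Ascoli theorem. If $F$ is a blow-up, then so is $F(a+\cdot)-F(a)$ for every $a$. The following facts are standard in substance.

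**Proposition 2.1.** (i) *The cone $T_kf$ consists of the tuples $((v_i,F(v_i)))_{i=1}^k$, where $v_1=0$ and $F$ is a blow-up of $f$.*

(ii) *If $f$ is $L$-Lipschitzian and $c$-open near $0$, then every blow-up has these properties on $\mathbb R^n$.*

(iii) *If $f$ is not stable, then there are a blow-up $F$ and a unit vector $y^*$ such that $\langle y^*,F(v)\rangle\ge0$ for all $v$.*

*Proof.* For (i), take $x_j$ to be the argument of the first point in (1.3) and pass to a convergent subsequence of $F_j$. The converse inclusion is immediate.

For (ii), let $y\in B(F(v),cr)$. For large $j$ there is $v_j\in B(v,r)$ with $F_j(v_j)=y-F(v)+F_j(v)$. Any cluster point of $\{v_j\}$ is mapped to $y$ by $F$. The Lipschitz bound clearly passes to the limit.

For (iii), the failure of (2.1) gives a unit vector $y^*$ and Fréchet subgradients $x_j^*\to0$ of $\langle y^*,f\rangle$ at points $x_j\to0$. Choose $\lambda_j\downarrow0$ so small that

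$$\langle y^*,F_j(v)\rangle\ge\langle x_j^*,v\rangle-|v|/j\quad\text{for }|v|\le j,$$

and pass to the limit along a subsequence. $\square$

By (ii) and (iii), stability depends only on the set of blow-ups.

**Proposition 2.2.** *Let $m=n$ and $\gamma>0$. If $\det\nabla f\ge\gamma$ almost everywhere near $0$, or $\det\nabla f\le-\gamma$ almost everywhere near $0$, then $f$ is stable.*

*Proof.* The case $n=1$ is obvious. For $n\ge2$ we may assume, after a reflection, that the determinant is positive. We use two classical results; see Reshetnyak [11]. First, Jacobian determinants converge weakly along locally uniformly convergent sequences with a common Lipschitz constant. Hence every blow-up $F$ satisfies $\det\nabla F\ge\gamma$ almost everywhere. Second, a nonconstant Lipschitzian map with $\|\nabla F\|^n\le K\det\nabla F$ almost everywhere, for some constant $K$, is open. Thus every blow-up is open. Since $F(0)=0$, Proposition 2.1(iii) shows that $f$ is stable. $\square$

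Equations with maximal monotone fields reduce to maps by Minty's parametrization. Let $Q:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone with $0\in Q(0)$, and put

$$J:=(I+Q)^{-1},\qquad G(w):=AJ(w)+w-J(w).$$

**Proposition 2.3.** *The map $\Gamma$ in (1.1) is pseudo-Lipschitzian around $(0,0)$ if and only if $G$ is stable. The cone $T_kG$ is the image of $T_k((0,0)|\operatorname{gph}Q)$ under the map $(x,y)\mapsto(x+y,Ax+y)$, applied to each point.*

*Proof.* The map $w\mapsto(J(w),w-J(w))$ is a bi-Lipschitzian parametrization of $\operatorname{gph}Q$ with inverse $(x,y)\mapsto x+y$. This gives the second assertion. The first follows from the identities

$$\Gamma(p)=J(G^{-1}(-p)),\qquad G^{-1}(-p)=\{x-Ax-p:\ x\in\Gamma(p)\}.\qquad\square$$

## 3. GENERALIZED EQUATIONS IN THE PLANE

In a configuration $((v_i,w_i))_{i=1}^k\in T_kf$, call the pair $\{i,j\}$ *null* if $v_i\ne v_j$ and $w_i=w_j$. Kummer's condition says that there are no null pairs. In the plane, stability allows null pairs but forbids two short ones far apart.

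**Theorem 3.1.** *A Lipschitzian map $f:\mathbb R^2\to\mathbb R^2$ is stable if and only if there is $C>0$ such that*

$$(3.1)\qquad |v_1-v_3|\le C\big(|v_1-v_2|+|v_3-v_4|\big)$$

*for every configuration in $T_4f$ in which $\{1,2\}$ and $\{3,4\}$ are null. In particular, four points suffice for $n=m=2$.*

We need a local form of the discreteness theorem of Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [1]. We include a proof, which rests on their path-lifting idea.

**Lemma 3.2.** *If $f:\mathbb R^2\to\mathbb R^2$ is $L$-Lipschitzian and $c$-open on $B(0,3r)$, then $f$ has finitely many zeros in $B(0,r)$.*

*Proof.* Note that $c\le L$. Let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$. Let $V_i$ be the open sector of nonzero vectors making an angle less than $\pi/3$ with $e_i$.

Take a zero $x\in B(0,r)$. For each $i$ there is a $(1/c)$-Lipschitzian path $\xi:[0,cr]\to B(x,r)$ with $\xi(0)=x$ and $f(\xi(s))=se_i$. To obtain it, lift the points of a partition of $[0,cr]$ successively by $c$-openness, and let the mesh tend to zero along a convergent subsequence.

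The disc $B(\xi(cr),cr/(2L))$ is mapped into $V_i$. Hence $\xi((0,cr])$ lies in a component of $f^{-1}(V_i)\cap\operatorname{int}B(0,3r)$ whose area is at least $\pi(cr/(2L))^2$. There are finitely many such components.

If there were infinitely many zeros, three of them would produce the same triple of components $U_1,U_2,U_3$. These domains are disjoint and contain no zeros, and each of the three zeros is accessible by a path from each of them. Joining the three zeros by a tripod in each $U_i$ would embed the graph $K_{3,3}$ in the plane, which is impossible. $\square$

*Proof of Theorem 3.1.* Let $f$ be $L$-Lipschitzian and $c$-open near $0$, and put $\kappa=L/c\ge1$. Applying Lemma 3.2 after translations, we see that $f$ is discrete near $0$. By Stoïlow's theorem [13], a continuous open discrete planar map is locally equivalent to $z\mapsto z^d$ under homeomorphic changes of coordinates. Thus there are small open neighborhoods $U,V$ of $0$ such that $f$ restricts to a covering $U\setminus\{0\}\to V\setminus\{0\}$.

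Let $x\ne0$ be close to $0$. The ball $B(x,|f(x)|/c)$ contains a zero of $f$, which must be $0$. Hence $|f(x)|\ge c|x|$. The open disc of radius $|f(x)|$ about $f(x)$ lies in $V\setminus\{0\}$ and is evenly covered. It contains the image of the open disc $D$ of radius $|x|/\kappa$ about $x$. Therefore $f$ is injective on $D$.

Suppose $|x'-x|<|x|/\kappa^2$. The ball $B(x,|f(x')-f(x)|/c)$ lies in $D$ and contains a preimage of $f(x')$. This preimage must be $x'$, so $|f(x')-f(x)|\ge c|x'-x|$. We have shown that, near $0$,

$$|f(x')-f(x)|<c|x'-x|\ \Longrightarrow\ |x|\le\kappa^2|x'-x|.$$

If quadruples $x_1,\dots,x_4$ generate a configuration with null pairs $\{1,2\}$ and $\{3,4\}$, this implication eventually applies to both pairs. It gives

$$|x_1-x_3|\le\kappa^2\big(|x_1-x_2|+|x_3-x_4|\big),$$

and (3.1) follows with $C=\kappa^2$.

Conversely, suppose that (3.1) holds and $f$ is not stable. Take $F$ and $y^*$ from Proposition 2.1(iii). Inequality (3.1) applies to any two null pairs on the graph of $F$. If $F$ failed to be locally injective at two distinct points, there would be null pairs arbitrarily close to each of them, contrary to (3.1). By invariance of domain, $F$ is therefore open away from at most one point. It is not open at $0$. So it is open on $\mathbb R^2\setminus\{0\}$, and the inequality $\langle y^*,F\rangle\ge0$ forces $F(v)\ne0$ there.

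Let $K=F(B(0,1))$ and $\rho=\min_{|v|=1}|F(v)|>0$. The boundary of $K$ is contained in the union of $\{0\}$ and the image of the unit circle. The connected set $\{0<|w|<\rho\}$ meets $K$ and misses its boundary, so it lies in $K$. This contradicts $\langle y^*,F\rangle\ge0$. $\square$

**Corollary 3.3.** *Let $Q:\mathbb R^2\rightrightarrows\mathbb R^2$ be maximal monotone with $0\in Q(0)$, and let $A\in\mathbb R^{2\times2}$ be arbitrary. Then (1.2) has only the zero solution if and only if there is $C>0$ such that*

$$|s_1-s_3|\le C\big(|s_1-s_2|+|s_3-s_4|\big)$$

*whenever $(s_1,\dots,s_4)\in T_4((0,0)|\operatorname{gph}Q)$ and both $s_1-s_2$ and $s_3-s_4$ are nonzero elements of $\{(x,y):Ax+y=0\}$.*

*Proof.* Combine Theorem 3.1, Proposition 2.3, and [10, Theorem 4.1]. Distances within corresponding configurations are comparable because Minty's parametrization is bi-Lipschitzian. $\square$

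**Proposition 3.4.** *For the unstable map $g(s,t)=(|s|,t)$ there is a stable map $f:\mathbb R^2\to\mathbb R^2$ with $T_3g\subset T_3f$. Thus three points do not suffice for $n=m=2$.*

*Proof.* Put

$$f_0(re^{i\theta})=\begin{cases}re^{i\theta}&\text{for }-\pi/2\le\theta\le\pi/2,\\ re^{i(3\theta-\pi)}&\text{for }\pi/2\le\theta\le3\pi/2.\end{cases}$$

This map is stable by Proposition 2.2. It agrees with $g$ on the closed right half-plane and on the real axis.

In any triple $X$, two points lie in the same closed half-plane bounded by the $t$-axis. Translation along that axis does not change the configuration of $g$ on $X$, so we may put the third point on the real axis. Then $g=f_0\circ\iota$ on $X$, where $\iota$ is the identity or the reflection $(s,t)\mapsto(-s,t)$.

We claim that $\iota|_X$ extends to a homeomorphism $h_X$ that is bi-Lipschitzian with an absolute constant and is the identity off a compact annulus centered at $0$. Let $Y=X\cup\{0\}$. For an absolute constant $\delta>0$, there are orthonormal coordinates $(a,b)$ such that

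$$|a(y-y')|\ge\delta|y-y'|,\qquad |b(\iota y-\iota y')|\ge\delta|y-y'|\qquad(y,y'\in Y),$$

since at most twelve lines have to be avoided. Choose $(2/\delta)$-Lipschitzian functions on $\mathbb R$ satisfying

$$\psi_1(a(y))=b(\iota y)-b(y),\qquad \psi_2(b(\iota y))=a(\iota y)-a(y)\qquad(y\in Y).$$

Both vanish at $0$. The shear $(a,b)\mapsto(a,b+\psi_1(a))$ followed by $(a,b)\mapsto(a+\psi_2(b),b)$ agrees with $\iota$ on $Y$.

Now multiply each $\psi_i$ by $\chi(|x|)$, where $x=(a,b)$. Here $\chi:(0,\infty)\to[0,1]$ is smooth and compactly supported, satisfies $|r\chi'(r)|\le\delta/4$, and equals $1$ at the norms of the nonzero points of $Y$ and of their images under the first shear. Each displacement then has derivative at most $1/2$ in absolute value along its own shear direction, and at most $1/2+2/\delta$ in the other direction. This proves the claim.

List the rational triples, translated as above, repeating each one infinitely often. Dilate the corresponding maps $h_X$ so that their annuli are disjoint and shrink to $0$. Together they define a bi-Lipschitzian homeomorphism $h$ fixing $0$, and $f=f_0\circ h$ is stable. For each listed triple $X$ there are arbitrarily small $\lambda>0$ such that $f(\lambda x)=\lambda g(x)$ for $x\in X$. Since $g$ is positively homogeneous, these triples give a dense subset of $T_3g$. The cone $T_3f$ is closed, so it contains $T_3g$. $\square$

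## 4. GENERALIZED EQUATIONS AND VARIATIONAL INEQUALITIES IN HIGHER DIMENSIONS

The necessity of (3.1) comes from the fact that a stable planar map has at most one branch point near the origin. In dimension three branching can occur along a line. We use such a line to store infinitely many configurations in a single stable equation.

**Theorem 4.1.** *Let $n\ge3$, $k\ge2$, and $A=\operatorname{diag}(-1,-1,0,\dots,0)$. There are convex functions $\varphi,\tilde\varphi$ on $\mathbb R^n$ with Lipschitz continuous gradients, vanishing at $0$ together with their gradients, that have the following properties.*

(a) *The solution map of (1.1) is pseudo-Lipschitzian around $(0,0)$ for $Q=\nabla\varphi$, and is not for $Q=\nabla\tilde\varphi$.*

(b) *For any points $x_1,\dots,x_k$ of the open unit ball with rational coordinates, there are arbitrarily small $\lambda>0$ such that*

$$\nabla\varphi(\lambda x_i)=\lambda\nabla\tilde\varphi(x_i),\qquad i=1,\dots,k.$$

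*The same holds with $\varphi$ and $\tilde\varphi$ interchanged.*

*In particular, $T_k\nabla\varphi=T_k\nabla\tilde\varphi$.*

Write $x=(z,t)\in\mathbb C\times\mathbb R^{n-2}$. Call a function $w$ with Lipschitz continuous gradient a *$\gamma$-saddle*, where $\gamma>0$, if

$$(4.1)\qquad \|\nabla^2w\|\le1/\gamma\quad\text{and}\quad\det\nabla_z^2w\le-\gamma\quad\text{almost everywhere}.$$

Here $\nabla_z^2w$ is the $2\times2$ Hessian in $z$. We use the same term for functions of $z$ alone. Condition (4.1) is preserved by translations and by the rescalings $w\mapsto\rho^2w(\cdot/\rho)$. Our model functions are

$$u_k(z):=r^2\cos((k+1)\theta),\qquad z=re^{i\theta},\quad k\ge1.$$

Homogeneous saddles of this kind underlie the known examples of stable gradient maps that are not injective; cf. [7].

The first lemma prescribes $k$ critical points with constants that do not depend on how the points cluster.

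**Lemma 4.2.** *For each $k\ge1$ there are $\gamma_k>0$ and $R_k\ge1$ with the following property. For every set $X$ of $k$ points in the closed unit disc, there is a $\gamma_k$-saddle $u$ on $\mathbb C$ such that $\nabla u=0$ on $X$ and $u=u_k$ for $|z|\ge R_k$.*

*Proof. Step 1: changing the growth rate.* Let $d\ge2$ be an integer and let $\ell:\mathbb R\to\mathbb C$ be smooth. In the polar orthonormal frame, the Hessian of $\operatorname{Re}e^{\ell(\log r)+id\theta}$ is

$$r^{-2}\operatorname{Re}\left[e^{\ell+id\theta}\begin{pmatrix}\ell''+\ell'^2-\ell'&id(\ell'-1)\\ id(\ell'-1)&\ell'-d^2\end{pmatrix}\right].$$

If $\ell'=\beta\in[2,d]$ and $\ell''=0$, its determinant equals

$$-r^{-4}e^{2\operatorname{Re}\ell}\big[\beta(\beta-1)(d^2-\beta)\cos^2\omega+d^2(\beta-1)^2\sin^2\omega\big]<0,$$

where $\omega=\operatorname{Im}\ell+d\theta$. Taking $\ell(s)=2s$ shows that $u_{d-1}$ is a $\gamma$-saddle for some $\gamma$. By compactness, the determinant remains negative whenever $|\ell''|$ and $\operatorname{dist}(\ell',[2,d])$ are small enough.

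For complex $\alpha\ne0$, the function $\operatorname{Re}(\alpha z^d)$ corresponds to $\ell(s)=ds+\log\alpha$. Start at any radius and move either inward or outward. We can first bring $\ell'$ slowly from $d$ to $2$, and then slowly remove the remaining constant $\ell(s)-2s$. This joins $\operatorname{Re}(\alpha z^d)$ smoothly to $u_{d-1}$ across a compact annulus, with negative Hessian determinant throughout.

*Step 2: fixed clusters.* Let $a_1,\dots,a_l$ be distinct points, and let $k_1,\dots,k_l$ be positive integers with sum $k$. We construct a function $U$, a $\gamma$-saddle for some $\gamma$ depending on these data, such that

$$(4.2)\qquad U=u_{k_j}(z-a_j)+\text{const}\ \text{ near each }a_j,\qquad U=u_k\ \text{ for large }|z|.$$

Take a polynomial $\Phi$ with $\Phi'=\prod_j(z-a_j)^{k_j}$. The Hessian determinant of $\operatorname{Re}\Phi$ is $-|\Phi''|^2$. Let $b$ be one of the points $a_j$ or a zero of $\Phi''$, and expand

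$$\Phi(z)=\Phi(b)+\Phi'(b)(z-b)+\alpha(z-b)^d+O(|z-b|^{d+1}),\qquad \alpha\ne0,\quad d\ge2.$$

For $b=a_j$ we have $\Phi'(b)=0$ and $d=k_j+1$.

Remove the remainder near $b$ by a cutoff in the annulus $\delta\le|z-b|\le2\delta$. The remainder with its cutoff contributes $O(\delta^{d-1})$ to the Hessian there. Both singular values of the Hessian of the leading term are of order $\delta^{d-2}$. So the determinant stays negative when $\delta$ is small. Now pass inward to $u_{d-1}(z-b)$ by Step 1, keeping the affine part. Do this in disjoint discs around all the points $b$.

Similarly, remove the lower order terms of $\Phi$ by a cutoff in a large annulus, and pass outward from $\operatorname{Re}z^{k+1}/(k+1)$ to $u_k$. Away from the points $b$, the resulting Hessian is continuous and has negative determinant. It is homogeneous of degree zero about each $b$ near that point, and about $0$ near infinity. Hence (4.1) holds for some $\gamma$, and (4.2) holds by construction.

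*Step 3: uniform constants when $0\in X$.* We use induction on $k$, with Steps 3 and 4 together forming the induction step. For $k=1$ take $u_1$. Let $k\ge2$ and suppose that the lemma holds for fewer points. By rescaling, it is enough to treat sets with $\max_{z\in X}|z|=1$.

The tuples $(z_1,\dots,z_k)$ with $z_1=0$ and $\max_i|z_i|=1$, repetitions allowed, form a compact set. Fix one of them. Let $a_j$ be its distinct entries and $k_j$ their multiplicities, so that every $k_j<k$. Take $U$ from Step 2.

Suppose that $\delta$ is small and that the $k$ distinct points of $X$ are within $\delta$ of the respective entries of this tuple. Then $X$ splits into sets $X_j\subset B(a_j,\delta)$ of $k_j$ points. Apply the induction hypothesis to $(X_j-a_j)/\delta$ and scale back. This gives a $\gamma_{k_j}$-saddle whose gradient vanishes on $X_j$ and which equals $u_{k_j}(z-a_j)$ outside $B(a_j,R_{k_j}\delta)$.

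For small $\delta$ these discs lie inside the disjoint neighborhoods in (4.2). Insert the new functions into $U$, with the same additive constants. The result has the required properties, with constants valid for all $X$ in this neighborhood of the tuple. A finite subcover gives constants depending only on $k$.

*Step 4: arbitrary $X$.* Choose $a\in X$ and apply Step 3 to $(X-a)/2$. Scaling back gives a saddle with uniform constants whose gradient vanishes on $X$ and which equals $u_k(z-a)$ outside a fixed disc. For $|z|\ge2$ and $|a|\le1$, the derivatives of $u_k(z-a)-u_k(z)$ of order $i=0,1,2$ are $O(|z|^{1-i})$. Interpolate between these two functions by a cutoff in $R\le|z|\le2R$. The Hessian there is $\nabla^2u_k+O(1/R)$. Choosing $R$ large, depending only on $k$, completes the induction. $\square$

The next lemma gives a function with a flat region whose gradient can be matched at any $k$ points by a uniformly nondegenerate saddle. We regard $u_k$ as a function on $\mathbb R^n$ independent of $t$.

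**Lemma 4.3.** *Let $n\ge3$ and $k\ge1$. There are $\gamma>0$ and a function $w_0$ on $\mathbb R^n$ with Lipschitz continuous gradient such that:*

(i) *$w_0=0$ near $0$, and $w_0=u_k$ for $|x|\ge1/2$;*

(ii) *for every set $X\subset\mathbb R^n$ of at most $k$ points, there is a $\gamma$-saddle $w_X$ with $\nabla w_X=\nabla w_0$ on $X$ and $w_X=u_k$ for $|x|\ge1/2$.*

*Proof.* All constants below depend only on $n$ and $k$.

First let $Y\subset B(0,1)$ have at most $k$ points. Complete its projection onto the $z$-plane to a set of $k$ points in the unit disc. Write the function given by Lemma 4.2 as $u=u_k+\psi$. Then $\psi$ vanishes for $|z|\ge R_k$, and its derivatives up to order two are uniformly bounded. Fix a smooth function $\tau:\mathbb R^{n-2}\to[0,1]$ equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Put

$$W_Y(z,t):=u_k(z)+\tau(t)^2\psi(z/\tau(t)),$$

where the last term is zero if $\tau(t)=0$.

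As a function of $(z,\tau)$, the expression $\tau^2\psi(z/\tau)$ is supported in $|z|\le R_k\tau$. Its gradient is $O(\tau)$ and its second derivatives are bounded. Hence $\nabla W_Y$ is Lipschitz continuous with a uniform constant. For fixed $t$, the function $W_Y$ is either $u_k$ or a rescaling of $u$. So $W_Y$ is a $\gamma'$-saddle with a uniform constant $\gamma'$. Moreover, $\nabla W_Y=0$ on $Y$, and $W_Y=u_k$ for $|x|\ge R:=R_k+2$.

Call a positive smooth function $a(r)$ *slow* if the first two derivatives of $s\mapsto\log a(e^s)$ are bounded in absolute value by a small number $\eta$. Since $u_k=O(|x|^2)$ and $\nabla u_k=O(|x|)$, a slow function satisfies

$$\nabla^2\big(a(|x|)u_k\big)=a(|x|)\big(\nabla^2u_k+O(\eta)\big).$$

Fix $\eta$ so small that, for some $\gamma''>0$ and all slow $a$,

$$(4.3)\qquad \|\nabla^2(au_k)\|\le a/\gamma'',\qquad \det\nabla_z^2(au_k)\le-\gamma''a^2\quad\text{almost everywhere}.$$

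Fix a smooth function $\chi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. By homogeneity, $\|\nabla^2(\chi(|x|/\rho)u_k)\|\le C_1$ with $C_1$ independent of $\rho$. Choose $\varepsilon\in(0,1)$ so small that a perturbation of norm at most $C_1\varepsilon$ of the Hessian of a $\gamma'$-saddle preserves (4.1) with constant $\gamma'/2$.

Next choose two slow functions:

- $a$, with values in $[\varepsilon,1]$, equal to $\varepsilon$ for $r\le r_0$ and to $1$ for $r\ge1/2$;
- $b$, with values in $[\varepsilon,1+\varepsilon]$, equal to $1+\varepsilon$ for $r\le R$ and to $\varepsilon$ for $r\ge\Theta$.

This is possible when $r_0>0$ is small and $\Theta>R$ is large. Put $r_i=\Theta^{-i}r_0$ and

$$w_0(x):=\chi(|x|/r_{k+1})\,a(|x|)\,u_k(z).$$

Then (i) holds.

Given $X$, one of the $k+1$ shells $r_i<|x|<r_{i-1}$, $1\le i\le k+1$, contains no point of $X$. For this index put $\rho=r_i$ and $Y=(X/\rho)\cap B(0,1)$, and define

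$$w_X(x):=w_0(x)+\big(b(|x|/\rho)-\varepsilon\big)\rho^2W_Y(x/\rho).$$

Since $r_{k+1}\le\rho$ and $\Theta\rho\le r_0$, we have

$$w_X(x)=\begin{cases}\rho^2W_Y(x/\rho)+\varepsilon\chi(|x|/r_{k+1})u_k(z)&\text{for }|x|\le R\rho,\\ b(|x|/\rho)\,u_k(z)&\text{for }R\rho\le|x|\le\Theta\rho,\\ a(|x|)\,u_k(z)&\text{for }|x|\ge\Theta\rho.\end{cases}$$

In the first region, (4.1) holds by the choice of $\varepsilon$. In the other two it follows from (4.3). The constant is independent of $X$.

Every point of $X$ satisfies $|x|\le\rho$ or $|x|\ge\Theta\rho$. In the first case $\nabla w_X=\nabla w_0$ at that point because $\nabla W_Y=0$ on $Y$. In the second case $b-\varepsilon$ and its derivative vanish at $|x|/\rho$, which gives the same equality. This proves (ii). $\square$

*Proof of Theorem 4.1.* For each set $X$ of at most $k$ rational points, fix a function $w_X$ from Lemma 4.3. These functions form a countable alphabet $\mathcal A$. Choose a sequence $\sigma=(\sigma_j)_{j\ge1}$ in $\mathcal A$ in which every finite word over $\mathcal A$ occurs infinitely often. Choose a sequence $\tilde\sigma$ with the same property for the alphabet $\mathcal A\cup\{w_0\}$.

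Let $e=(0,\dots,0,1)$ and $B_j=4^{-j}B(2e,1)$ for integers $j$. These balls are disjoint, and those with $j\le0$ do not meet the open unit ball. Define

$$w(x):=\begin{cases}16^{-j}\sigma_j(4^jx-2e)&\text{for }x\in B_j,\ j\ge1,\\ u_k(z)&\text{elsewhere},\end{cases}$$

and define $\tilde w$ in the same way from $\tilde\sigma$.

Here we use $n\ge3$: the function $u_k$ is invariant under translation by $2e$. As it is also homogeneous of degree two, the two formulas agree near the boundary of each $B_j$. Thus $w-u_k$ and $\tilde w-u_k$ are sums of terms with disjoint supports, whose gradients are uniformly Lipschitzian and of size $O(4^{-j})$. It follows that $w$ and $\tilde w$ have Lipschitz continuous gradients and vanish at $0$ together with their gradients. The function $w$ is a $\gamma$-saddle.

For small $\mu>0$ put

$$\varphi(x):=\tfrac12|x|^2+\mu w(x),\qquad \tilde\varphi(x):=\tfrac12|x|^2+\mu\tilde w(x).$$

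Both functions are convex. We have $Ax+\nabla\varphi(x)=(0,t)+\mu\nabla w(x)$. By the Schur complement formula, the Jacobian determinant of this map is

$$\mu^2\big(\det\nabla_z^2w+O(\mu)\big)\le-\mu^2\gamma/2\quad\text{almost everywhere},$$

provided that $\mu$ is small enough. Hence the map is stable by Proposition 2.2.

On the other hand, $Ax+\nabla\tilde\varphi(x)=(0,t)$ near the center of each ball $B_j$ with $\tilde\sigma_j=w_0$. Such balls accumulate at $0$, so this map is not open on any neighborhood of $0$. This proves (a).

To prove (b), take rational points $x_1,\dots,x_k$ in the open unit ball. Choose $N$ so that none of them lies in a ball $B_j$ with $j>N$. In the word $(\tilde\sigma_1,\dots,\tilde\sigma_N)$, replace each letter $\tilde\sigma_j=w_0$ by $w_{X_j}$, where

$$X_j=\{4^jx_i-2e:\ 1\le i\le k\}.$$

By Lemma 4.3(ii), this replacement changes none of the gradients at the points $x_i$. The new word is a word over $\mathcal A$. It therefore equals $(\sigma_{M+1},\dots,\sigma_{M+N})$ for arbitrarily large $M$. Put $\lambda=4^{-M}$.

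If $x_i\in B_j$, then $\lambda x_i\in B_{M+j}$ and

$$\nabla w(\lambda x_i)=4^{-M-j}\,\nabla\sigma_{M+j}(4^jx_i-2e)=\lambda\nabla\tilde w(x_i).$$

If $x_i$ lies in none of the balls, then neither does $\lambda x_i$, and the same equality follows from the homogeneity of $u_k$. This gives the first half of (b). The second half holds because $(\sigma_1,\dots,\sigma_N)$ itself occurs infinitely often in $\tilde\sigma$.

Finally, by continuity the limits in (1.3) may be computed using rational arguments only. By (b), each quotient so obtained for one gradient is exactly such a quotient for the other, at points closer to $0$ and with a smaller denominator. Hence the two cones coincide. $\square$

**Remark 4.4.** The dilations in (b) are centered at the reference point, so the two gradients also have the same contingent derivative there. They have the same Clarke tangent cone and Clarke coderivative as well. Indeed, for a Lipschitzian map, $(v,y)$ belongs to the Clarke tangent cone of the graph exactly when $y$ is the only value paired with $v$ in the two-point cone. Adding these objects to $T_k$ therefore does not produce a criterion.

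**Corollary 4.5.** *Let $N\ge4$, $k\ge2$, and $\hat A=\operatorname{diag}(-1,-1,0,\dots,0)\in\mathbb R^{N\times N}$. Let $e_N$ be the last coordinate vector. There are closed convex sets $\Omega,\tilde\Omega\subset\mathbb R^N$ whose normal-cone mappings have graphs with the same $k$-point cone at $(0,-e_N)$, such that the solution map of the variational inequality*

$$0\in\hat A\xi+e_N+p+N(\xi|\Omega)$$

*is pseudo-Lipschitzian around $(0,0)$, while the solution map for $\tilde\Omega$ is not.*

*Proof.* Take the epigraphs of the functions in Theorem 4.1 with $n=N-1$. Near $(0,-e_N)$, the graph of $N(\cdot|\operatorname{epi}\varphi)$ is parametrized by

$$(x,\nu)\mapsto\big(x,\ \varphi(x),\ (1+\nu)\nabla\varphi(x),\ -1-\nu\big),$$

with $(x,\nu)$ near $0$. The maps $\varphi(x)$ and $\nu\nabla\varphi(x)$ are strictly differentiable at the origin with derivative zero, so they do not contribute to (1.3). The $k$-point cone of this graph is thus determined by $T_k\nabla\varphi$. The same applies to $\tilde\varphi$, and the two cones coincide.

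For small $p$, the solutions of the variational inequality are the points $(x,\varphi(x))$ for which

$$H(x,\nu):=\big(Ax+\nabla\varphi(x)+\nu\nabla\varphi(x),\ -\nu\big)=-p.$$

Here $\nu=p_N$ and $\varphi$ is locally Lipschitzian, so the solution map is pseudo-Lipschitzian exactly when $H$ is stable. The map $H$ has the same blow-ups as $(Ax+\nabla\varphi(x),-\nu)$. The conclusion follows from Proposition 2.1 and Theorem 4.1(a). $\square$

## 5. THE NUMBER OF POINTS AND THE CONDITION NUMBER

The examples in §4 must depend on $k$. We now show that each stable map satisfies (1.4) for some finite $k$, and we find the order of this number in the worst case. Define the *condition number* $\kappa(f)\ge1$ of a stable map as the infimum of the ratios $L/c$ for which $f$ is $L$-Lipschitzian and $c$-open near $0$.

**Theorem 5.1.** *For each $n\ge2$ there is a constant $C_n$ such that:*

(i) *if $f:\mathbb R^n\to\mathbb R^m$ is stable, $k\ge C_n\kappa(f)^{n-1}$, and $T_kg\subset T_kf$, then $g$ is stable;*

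(ii) *for every $k\ge2$ there is a stable function $f:\mathbb R^n\to\mathbb R$ with $\kappa(f)^{n-1}\le C_nk$ such that $T_kg\subset T_kf$ for the unstable function $g(x)=|x|$.*

*Proof.* To prove (i), choose $L,c$ with $L/c\le2\kappa(f)$. Let $X$ consist of $0$ and a $c/(2L)$-net of the unit sphere. For a suitable $C_n$, we can choose $X$ with at most $k$ points.

Suppose that $g$ is not stable. By Proposition 2.1(iii), it has a blow-up $G$ with $\langle y^*,G\rangle\ge0$ and $|y^*|=1$. By the inclusion of cones and Proposition 2.1(i), some blow-up $F$ of $f$ agrees with $G$ on $X$. Since $F$ is $L$-Lipschitzian, we have $\langle y^*,F\rangle\ge-c/2$ on the unit sphere. Since $F$ is open, the minimum of $\langle y^*,F\rangle$ over $B(0,1)$ is attained on that sphere. But $c$-openness gives $-cy^*\in F(B(0,1))$, a contradiction.

To prove (ii), put $\theta=c_nk^{-1/(n-1)}$. Choose $c_n\in(0,1]$ so small that no $k$ closed spherical caps of angular radius $\theta$ cover the unit sphere. Fix a unit vector $e$ and define

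$$f_0(x):=|x|\min\Big\{1,\ \frac{2\angle(x,e)}{\theta}-1\Big\},\qquad f_0(0):=0.$$

This function is $(3/\theta)$-Lipschitzian and equals $|x|$ when $\angle(x,e)\ge\theta$.

At every point, $f_0$ has a unit direction of increase and a unit direction of decrease, each with rate at least $1$. At $0$, use the directions $\pm e$. Where the angle is zero or at least $\theta$, use the radial directions. At the remaining points the gradient has norm at least $2/\theta$. Therefore, for $c<1$, a minimizer of $f_0(y)+c|y-x|$ over $B(x,r)$ lies on the boundary and satisfies $f_0(y)\le f_0(x)-cr$. The same argument applies to $-f_0$. By the intermediate value theorem, $f_0$ is $c$-open for every $c<1$.

Fix a countable dense subset of $SO(n)$. Choose a smooth path $R:(0,1)\to SO(n)$ with $\|rR'(r)\|\le1$ that takes each value in this subset on intervals $[r',r'']$ with $r''$ arbitrarily small and $r''/r'$ arbitrarily large. The map $h(x)=R(|x|)x$ and its inverse are $2$-Lipschitzian near $0$. So $f=f_0\circ h$ is stable and $\kappa(f)\le12/\theta$.

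Given $x_1,\dots,x_k$, some rotation in the dense subset moves all the nonzero $x_i$ to directions at an angle greater than $\theta$ from $e$. Consequently $f(\lambda x_i)=\lambda|x_i|$ for all $i$ and for some arbitrarily small values of $\lambda$. This gives $T_kg\subset T_kf$. $\square$

**Corollary 5.2.** *For $1\le m\le n$, the least $k\ge2$ for which (1.4) holds is given by (1.5).*

*Proof.* Inclusion of $k$-point cones implies inclusion of the cones of lower order. So if $k$ points suffice, then any larger number suffices.

A continuous open function of one variable is strictly monotone. Hence, for $n=m=1$, stability means that $|f(x)-f(x')|\ge c|x-x'|$ near $0$ for some $c>0$. This is equivalent to the absence of null pairs in $T_2f$.

The case $n=m=2$ follows from Theorem 3.1 and Proposition 3.4. For $n=m\ge3$, use the maps $A+\nabla\varphi$ and $A+\nabla\tilde\varphi$ from Theorem 4.1. For $m<n$, take $f$ and $g$ from Theorem 5.1(ii) on $\mathbb R^{n-m+1}$, and consider $(x,y)\mapsto(f(x),y)$ and $(x,y)\mapsto(g(x),y)$ with $y\in\mathbb R^{m-1}$. The first map is stable, the second is not, and the inclusion of cones is preserved. $\square$

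Our last result shows that, for $k\ge n+2$, the stable field in Theorem 4.1 cannot be chosen piecewise affine.

**Proposition 5.3.** *Let $f:\mathbb R^n\to\mathbb R^n$ be stable and piecewise affine with finitely many pieces. If $g$ is Lipschitzian and $T_{n+2}g\subset T_{n+2}f$, then $g$ is stable.*

*Proof.* Near $0$, the map $f$ is a selection of the linear maps $B_1,\dots,B_N$ belonging to its full-dimensional pieces at $0$. An open piecewise affine map is coherently oriented [12, §2.3], so their determinants are nonzero and have a common sign.

Put $k=n+2$. The cone $T_kf$ lies in the union of the finitely many subspaces

$$\big\{((v_i,w_i))_{i=1}^k:\ v_1=0,\ \ \exists a\in\mathbb R^n\ \text{with}\ w_i=B_{l_i}(a+v_i)-B_{l_1}a\ \text{ for all }i\big\}.$$

Let $B$ be a limit of Jacobians $\nabla g(x_j)$ with $x_j\to0$. Then $B$ is a blow-up of $g$. Its $k$-point configurations form a subspace, which must lie in one of the subspaces above. For those indices $l_i$, the linear map

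$$(v_2,\dots,v_k)\mapsto\big((B-B_{l_i})v_i\big)_{i=2}^k$$

has rank at most $n$, because its values have the form $((B_{l_i}-B_{l_1})a)_{i=2}^k$. It has $n+1$ diagonal blocks, so $B=B_{l_i}$ for some $i$. Thus $\det\nabla g$ has one sign and is bounded away from zero near $0$, and Proposition 2.2 applies. $\square$

**Remark 5.4.** Proposition 3.4 and Theorem 5.1(ii) give inclusions of cones, whereas Theorem 4.1 and Corollary 4.5 give equalities. We do not determine whether a stable and an unstable map of the plane into itself can have equal three-point cones. Nor do we determine the sharp dependence on $\kappa$ when $m=n\ge3$.
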